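# The Price of a Hidden Subspace in Online Convex Optimization with Two-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two function values per round, the minimax regret of online convex optimization in dimension $d$ is of order $\sqrt{dT}$. We determine how it changes when the losses depend only on an unknown subspace of dimension $r$. On the Euclidean ball the answer is $\min\{T,\sqrt{dT},\sqrt{rT}+rd\}$, up to a factor $\log d$ in the term $rd$. One efficient algorithm attains the upper bound on every convex body without knowing $r$. It learns the covariance of its probing directions, and on general losses its leading term is the regret bound of full-matrix AdaGrad. The lower bound holds for independent linear losses observed without noise. Its proof uses a matrix Hardy inequality to control the log-determinant of the posterior Fisher information.

## 1 Introduction

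In online convex optimization with two-point feedback (Agarwal et al., 2010), a learner faces convex losses $f_1,\dots,f_T$ on a convex body $\mathcal X\subseteq\mathbb R^d$. On round $t$ it picks two points $p_t,p_t'\in\mathcal X$, observes $f_t(p_t)$ and $f_t(p_t')$, and pays their average. We take the losses to be fixed in advance and measure the learner by its expected regret,
$$
R_T=\mathbb E\sum_{t=1}^T\frac{f_t(p_t)+f_t(p_t')}{2}-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).
$$
Through online-to-batch conversion, the model also covers zeroth-order stochastic optimization. We normalize so that the losses are $1$-Lipschitz and $\mathcal X$ lies between the balls of radii $\rho>0$ and $1$ about the origin. None of our bounds depends on $\rho$.

For $T\ge d$ the minimax regret is $\Theta(\sqrt{dT})$ (Duchi et al., 2015; Shamir, 2017), a factor $\sqrt d$ more than with access to gradients. Recent refinements replace $T$ by a measure of how predictable the gradients are, but their leading terms remain polynomial in $d$ (Yu et al., 2026; Wang et al., 2026).

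A long-standing hope is that the factor $\sqrt d$ disappears when the problem is intrinsically low dimensional. This is known under sparsity in a given basis (Wang et al., 2018; Balasubramanian and Ghadimi, 2018). It is also known for unconstrained problems with a latent subspace or a rapidly decaying Hessian spectrum (Golovin et al., 2020; Malladi et al., 2023; Yue et al., 2023). There isotropic search suffices, because the iterates may wander freely in the irrelevant directions. A bounded domain removes this freedom, and Yue et al. leave bandit problems with changing losses for future work.

Other methods estimate the relevant subspace and bias their probes accordingly (Maheswaranathan et al., 2019; Choromanski et al., 2019). The latter paper computes the best variance for a given subspace. Sholokhov and Rogozin (2026) analyze ellipsoidal sampling in terms of the squared rank and a condition number of the sampling covariance. To our knowledge, it has remained open whether the regret on a bounded domain can scale with the dimension of an unknown subspace, and what it costs not to know the subspace.

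In this paper we answer both questions. Say that the losses have *rank at most $r$* if they all depend on $x$ only through one orthogonal projection of rank $r$. Let $\mathcal R(d,r,T)$ be the minimax regret for such losses on the unit ball. We prove that for all $1\le r\le d$ and $T\geq1$,
$$
c\min\{T,\sqrt{dT},\sqrt{rT}+rd\}\le\mathcal R(d,r,T)\le C\min\{T,\sqrt{dT},\sqrt{rT}+rd\log(d+1)\}.\tag{1}
$$
Thus low rank is of no help for the first $r^2d$ rounds. The regret then stays near $rd$ until about round $rd^2$, after which it grows as if the subspace were known. The two sides of (1) agree up to constants unless $r^2d<T<rd^2\log^2(d+1)$, where a logarithmic gap remains.

To describe the algorithm, suppose that we measure a gradient $g$ along $H^{1/2}z$, where $z$ is isotropic and $H\succ0$. The estimate $(g\cdot H^{1/2}z)H^{-1/2}z$ is unbiased, and its second moment has order $\operatorname{Tr}(H^{-1})\,g^\top Hg$. For gradients whose outer products sum to $G$, the best total is
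$$
\inf_{H\succ0}\operatorname{Tr}(H^{-1})\operatorname{Tr}(GH)=(\operatorname{Tr}G^{1/2})^2 .
$$
This is the variational problem behind AdaGrad (Duchi et al., 2011). Its diagonal case appears in importance sampling (Kukliansky and Shamir, 2015; Borsos et al., 2018). We choose $H$ by minimizing accumulated outer products plus a potential, and telescope the minima, a technique of Gupta et al. (2017). The difficulty is that the outer products must be estimated from one number per round, measured through the matrix being learned.

A related estimation problem arises in bandit PCA, for which Kotłowski and Neu (2019) use a log-determinant regularizer. Blanchard et al. (2026) show that its minimax regret is $r\sqrt{dT}$ up to logarithms, a rate that also becomes nontrivial near $T=r^2d$. Their rewards are quadratic and their lower bound uses an adaptive adversary. Ours uses independent linear losses and a different argument.

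**Notation.** We write $A\bullet B=\operatorname{Tr}(A^\top B)$ and $\|x\|_H^2=x^\top Hx$. The Euclidean and spectral norms are denoted $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Scalar functions act on symmetric matrices through their eigenvalues, with $0\log0=0$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n=d+1$.

## 2 Adaptive Probing

Our algorithm, AdaProbe, runs gradient descent on estimated gradients and selects its probing covariance from the compact convex set
$$
\mathcal H=\{H:\ 0\prec H\preceq I,\ \operatorname{Tr}(H^{-1})\le2d\}.
$$
The selection uses the potential
$$
\Phi(H)=-\log\det H+\Psi(I-H),\qquad\Psi(J)=\operatorname{Tr}\big(J\log(dJ)-J\big)+1 .
$$
The entropy $\Psi$ holds $H$ near the identity in directions where no gradients have been detected. The log-determinant stabilizes the directions in which $H$ has become small. Bubeck et al. (2018) use a scalar combination of entropy and log-barrier for sparse bandits.

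> **Algorithm 1: AdaProbe.**
>
> Set $\delta=\rho/(2T)$, $\delta'=\delta/(n^5T)$, $x_1=0$, $\widehat G_0=0$ and $\beta_1=256n$. For $t=1,\dots,T$:
>
> 1. Choose $H_t=\arg\min_{H\in\mathcal H}\{\widehat G_{t-1}\bullet H+\beta_t\Phi(H)\}$.
> 2. Draw $w_t$ uniformly from the unit ball. Independently, draw $(z_t,\zeta_t)\in\mathbb R^d\times\mathbb R$ uniformly from the sphere of radius $\sqrt n$.
> 3. Play $p_t=x_t+\delta w_t$ and $p_t'=p_t+\delta'H_t^{1/2}z_t$. Let $y_t=(f_t(p_t')-f_t(p_t))/\delta'$.
> 4. Let $\hat g_t=y_tH_t^{-1/2}z_t$ and $\eta_t=(1+\sum_{s\le t}\|\hat g_s\|^2)^{-1/2}$. Let $x_{t+1}$ be the Euclidean projection of $x_t-\eta_t\hat g_t$ onto $(1-1/T)\mathcal X$.
> 5. Let $\phi_t=\min\{y_t^2,4\}$, $N_t=\phi_t(z_tz_t^\top-\zeta_t^2I)$ and $B_t=H_t^{-1/2}N_tH_t^{-1/2}$. Set $\widehat G_t=\widehat G_{t-1}+B_t$ and $\beta_{t+1}=\beta_t+256n\phi_t/\beta_t$.

By strict convexity and orthogonal invariance, $H_t$ is diagonal in an eigenbasis of $\widehat G_{t-1}$. Step 1 therefore reduces to an eigendecomposition and a separable convex problem with one coupling constraint.

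The gradient $g_t=\nabla f_t(p_t)$ exists almost surely. Let
$$
G=\mathbb E\sum_{t=1}^Tg_tg_t^\top .
$$
All of our upper bounds follow from the next theorem.

**Theorem 1.** *AdaProbe satisfies $R_T\le C(1+\sqrt{d\operatorname{Tr}G})$. Moreover, for every $H\in\mathcal H$,*
$$
R_T\le C\Big(\sqrt{d\;G\bullet H}+d\,\big(\Phi(H)+1\big)\Big).
$$

The first term is the bound we would get by probing with $H$ from the start. The second is the cost of learning $H$, and it does not grow with $T$.

The proof uses three lemmas. The first explains the extra coordinate $\zeta_t$: it keeps the mean of the clipped matrix estimate exactly proportional to the outer product that we want.

**Lemma 2.** *Let $(z,\zeta)$ be as in step 2, let $\|h\|\le1$, and put $y=h\cdot z$ and $\phi=\min\{y^2,4\}$. Then*

* *(a) $\mathbb E[yz]=h$ and $\mathbb E[y^2(zz^\top+\zeta^2I)]\preceq4\|h\|^2I$;*
* *(b) $\frac34\|h\|^2\le\mathbb E\phi\le\|h\|^2$;*
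* *(c) $\mathbb E[\phi(zz^\top-\zeta^2I)]=\alpha\,hh^\top$ for some $\alpha\in[\frac12,3]$.*

The second compares $y_t$ with the directional derivative $\bar y_t=g_t\cdot H_t^{1/2}z_t$. The use of two perturbation scales for nonsmooth losses is due to Duchi et al. (2015).

**Lemma 3.** *Both queries lie in $\mathcal X$. Also $|y_t|,|\bar y_t|\le\sqrt n$ and $\mathbb E|y_t-\bar y_t|\le1/(n^3T)$.*

The third is a deterministic regret bound for the matrices.

**Lemma 4.** *For every $H\in\mathcal H$,*
$$
\sum_{t=1}^TB_t\bullet(H_t-H)\le\beta_{T+1}\big(\Phi(H)+2\big)+\sum_{t=1}^T\frac{8n\phi_t}{\beta_t}\,(I-H_t)\bullet\big(3z_tz_t^\top+3\zeta_t^2I-16I\big).\tag{2}
$$

Lemmas 2 and 3 are proved in Appendix A, and Lemma 4 in Section 2.1.

*Proof of Theorem 1.* Let $V=\mathbb E\sum_t\|g_t\|_{H_t}^2$. We apply Lemma 2 with $h=H_t^{1/2}g_t$, conditionally on the past and on $w_t$. This conditioning fixes $x_t,H_t,\beta_t,g_t$ and leaves $(z_t,\zeta_t)$ uniform.

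We first bound the regret in terms of $V$. Let $x^\star$ be the best fixed point and $\tilde x=(1-1/T)x^\star$. Convexity and the Lipschitz condition give
$$
\tfrac12\big(f_t(p_t)+f_t(p_t')\big)-f_t(x^\star)\le\delta+g_t\cdot(p_t-x^\star)\le g_t\cdot(x_t-\tilde x)+2/T .
$$
By Lemma 2(a), the vector $\bar y_tH_t^{-1/2}z_t$ has conditional mean $g_t$ and conditional second moment at most $8d\|g_t\|_{H_t}^2$. Since $\|H_t^{-1/2}z_t\|^2\le2n^2$, Lemma 3 yields
$$
R_T\le3+\mathbb E\sum_t\hat g_t\cdot(x_t-\tilde x),\qquad\mathbb E\sum_t\|\hat g_t\|^2\le8dV+3 .
$$
Adaptive gradient descent guarantees $\sum_t\hat g_t\cdot(x_t-\tilde x)\le3/\eta_T$ (see Appendix A). By Jensen's inequality,
$$
R_T\le3+3\sqrt{4+8dV}.\tag{3}
$$
As $H_t\preceq I$, we have $V\le\operatorname{Tr}G$, which proves the first claim.

For the second claim we take expectations in (2). In both sums, the $t$-th term is $\phi_t$ times a coefficient of magnitude at most $Cn^2$. On the left this holds because $\|z_tz_t^\top-\zeta_t^2I\|\le n$ and $\operatorname{Tr}(H_t^{-1}H)\le2d$. On the right it holds because $\beta_t\ge256n$.

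Let $\bar\phi_t=\min\{\bar y_t^2,4\}$, so that $|\phi_t-\bar\phi_t|\le4|y_t-\bar y_t|$. By Lemma 3, replacing each factor $\phi_t$ by $\bar\phi_t$ changes the expectations of the two sums by at most $C$. After this replacement, Lemma 2(c) shows that the left side has expectation at least $\frac12V-3\,G\bullet H$. The last sum has nonpositive expectation, since $I-H_t\succeq0$ and parts (a) and (b) give, conditionally,
$$
\mathbb E\big[\bar\phi_t(3z_tz_t^\top+3\zeta_t^2I-16I)\big]\preceq(12-12)\|h\|^2I=0 .
$$

Next, $\beta_{t+1}-\beta_t\le4\le\beta_t$ implies $\beta_{t+1}^2\le\beta_t^2+768n\phi_t$. Since $\mathbb E\sum_t\phi_t\le V+1$, we get $\mathbb E\beta_{T+1}\le C(n+\sqrt{nV})$. Altogether,
$$
V\le6\,G\bullet H+C\big(n+\sqrt{nV}\big)\big(\Phi(H)+2\big).
$$
Solving for $V$ gives $V\le12\,G\bullet H+Cn(\Phi(H)+2)^2$. Substituting into (3) completes the proof. ∎

### 2.1 Stability of the probing covariance

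The matrix $N_t$ is noisy in all $d^2$ entries. We show that this noise matters only through $(I-H_t)\bullet N_t^2$, and that the growth of $\beta_t$ offsets it. Cancelling a second-order term with a penalty is familiar from learning with experts (Steinhardt and Liang, 2014).

*Proof of Lemma 4.* For $s\ge0$ we have $s\log(ds)-s\ge-1/d$ and $s\log(ds)-2s\ge-e/d$. Hence, on $\mathcal H$,
$$
\Phi(H)\ge0\qquad\text{and}\qquad\Phi(H)\ge\operatorname{Tr}(I-H)-2.\tag{4}
$$
Let $\Lambda_t$ be the objective in step 1, and define $H_{T+1}$ by the same rule. Put $J_t=I-H_t$ and $\gamma_t=\beta_{t+1}-\beta_t$. We have $J_t\succ0$. Otherwise a small move from $H_t$ towards $I/2\in\mathcal H$ would decrease $\Lambda_t$, because $s\log s$ has slope $-\infty$ at zero.

Let $D_1$ and $D_2$ be the Bregman divergences of $-\log\det$ and $\Psi$. First-order optimality of $H_t$, together with (4), gives
$$
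B_t\bullet H_t\le\Lambda_{t+1}(H_{t+1})-\Lambda_t(H_t)+2\gamma_t+\Delta_t,
$$
where
$$
\Delta_t=B_t\bullet(H_t-H_{t+1})-\gamma_t\operatorname{Tr}J_{t+1}-\beta_tD_1(H_{t+1},H_t)-\beta_tD_2(J_{t+1},J_t).
$$
Summing over $t$, and using $\Lambda_1\ge0$ and $\Lambda_{T+1}(H_{T+1})\le\Lambda_{T+1}(H)$, we obtain
$$
\sum_tB_t\bullet(H_t-H)\le\beta_{T+1}(\Phi(H)+2)+\sum_t\Delta_t .
$$

It remains to bound $\Delta_t$. We drop the index $t$ and mark the index $t+1$ with a prime. For symmetric $A$, maximizing over $H'$ and over $J'$ gives
$$
A\bullet(I-H^{-1/2}H'H^{-1/2})-D_1(H',H)\le\operatorname{Tr}A-\log\det(I+A)\le\|A\|_F^2\quad\text{if }\|A\|\le\tfrac12,\tag{5}
$$
$$
A\bullet(J'-J)-D_2(J',J)\le\operatorname{Tr}e^{\log J+A}-\operatorname{Tr}J-A\bullet J\le J\bullet A^2\quad\text{if }A\preceq I.\tag{6}
$$
The last step uses the Golden–Thompson inequality $\operatorname{Tr}e^{P+Q}\le\operatorname{Tr}(e^Pe^Q)$, as in Tsuda et al. (2005), and $e^s\le1+s+s^2$ for $s\le1$.

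We charge $B-N$ to the log-determinant and $N$ to the entropy:
$$
\Delta=\big[(B-N)\bullet(H-H')-\beta D_1(H',H)\big]+\big[(N-\gamma I)\bullet(J'-J)-\beta D_2(J',J)\big]-\gamma\operatorname{Tr}J .
$$
For the first bracket, let
$$
\widetilde N=H^{1/2}(B-N)H^{1/2}=N-H^{1/2}NH^{1/2}=(I-H^{1/2})N+H^{1/2}N(I-H^{1/2}).
$$
Then $\|\widetilde N\|\le2\|N\|\le8n\le\beta/2$. Since $(I-H^{1/2})^2\preceq J$, we also have $\|\widetilde N\|_F^2\le4\,J\bullet N^2$. By (5) with $A=\widetilde N/\beta$, the first bracket is at most $4\,J\bullet N^2/\beta$.

By (6) with $A=(N-\gamma I)/\beta$, the second bracket is at most $(2\,J\bullet N^2+2\gamma^2\operatorname{Tr}J)/\beta$. As $\gamma\le\beta/4$,
$$
\Delta\le\frac6\beta\,J\bullet N^2-\frac\gamma2\operatorname{Tr}J .
$$
Finally, $N^2\preceq\phi^2(\|z\|^2zz^\top+\zeta^4I)\preceq4n\phi(zz^\top+\zeta^2I)$ and $\gamma=256n\phi/\beta$. This gives the summand in (2). ∎

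## 3 AdaProbe ⇒ Spectral Regret Bounds

We now choose the comparison matrix in Theorem 1. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G$.

**Corollary 5.** *For every $0\le k\le d$, AdaProbe satisfies*
$$
R_T\le C\bigg(1+\sum_{i\le k}\sqrt{\lambda_i}+\sqrt{d\sum_{i>k}\lambda_i}+kd\log n\bigg).
$$

*Proof.* If $k=0$ or $G=0$, use the first claim of Theorem 1. Otherwise put $S_k=\sum_{i\le k}\sqrt{\lambda_i}$. Let $H$ have the eigenvectors of $G$, with eigenvalues $(1+d\sqrt{\lambda_i}/S_k)^{-1}$ for $i\le k$ and $1$ for $i>k$.

Then $\operatorname{Tr}(H^{-1})=2d$ and $G\bullet H\le S_k^2/d+\sum_{i>k}\lambda_i$. All eigenvalues of $H$ lie in $[1/n,1]$ and at most $k$ of them differ from $1$, so $\Phi(H)\le2k\log n+1$. Now apply the second claim of Theorem 1. ∎

### 3.1 A hidden subspace

If the losses have rank at most $r$, then $G$ has rank at most $r$ and trace at most $T$. Taking $k=r$ gives
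$$
R_T\le C\big(\sqrt{rT}+rd\log n\big).
$$
Taking $k=0$ gives $R_T\le C\sqrt{dT}$, and $R_T\le2T$ holds trivially. This proves the upper bound in (1) on every convex body.

### 3.2 The regret of full-matrix AdaGrad

Let $S=\operatorname{Tr}G^{1/2}$. For linear losses this is, up to a constant, the regret bound of AdaGrad with exact gradients. Since $\sqrt{\lambda_{k+1}}\le S/(k+1)$, we have $\sum_{i>k}\lambda_i\le S^2/(k+1)$. Corollary 5 with $k=\min\{d,\lfloor(S^2/(d\log^2n))^{1/3}\rfloor\}$ gives
$$
R_T\le C\big(1+S+(dS)^{2/3}\log^{1/3}n\big).\tag{7}
$$
Two function values per round therefore match AdaGrad's bound once $S\ge d^2\log n$. For example, if $\lambda_i\le T/i^3$, the leading term is $C\sqrt T$ in every dimension. Section 4.4 shows that the term $(dS)^{2/3}$ is necessary.

## 4 Hardy's Inequality ⇒ Lower Bounds

**Theorem 6.** *Let $\mathcal X$ be the unit ball and $1\le r\le d$. For every learner there are $1$-Lipschitz linear losses of rank at most $r$ with*
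$$
R_T\ge c\min\{T,\sqrt{dT},\sqrt{rT}+rd\}.
$$

We hide a small mean behind noise that is confined to a random subspace. Fix $q\ge6$ and $\epsilon\in(0,1]$. Let $Z\in\mathbb R^{d\times q}$ and $\mu\in\mathbb R^d$ have independent standard Gaussian entries. Let $\xi_1,\xi_2,\dots$ be independent and uniform in the unit ball of $\mathbb R^q$. The losses are
$$
f_t(x)=\frac{(Z\xi_t+\epsilon\mu)\cdot x}{8\sqrt d},\tag{8}
$$
and they have rank at most $q+1$.

Condition on the learner's random seed. Let $U_t\in\mathbb R^{d\times2}$ have orthonormal columns whose span contains both queries of round $t$. We reveal
$$
o_t=U_t^\top(Z\xi_t+\epsilon\mu),
$$
which determines both function values. Thus $U_t$ is a function of $o_{<t}$.

A query orthogonal to the columns of $Z$ would measure $\mu$ exactly, so the information in a single round has no uniform bound. The next lemma shows that the learner cannot find such queries quickly.

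**Lemma 7.** *Suppose $\epsilon\ge1/q$. Every function $v$ of $o_1,\dots,o_t$ with $\|v\|\le1$ satisfies*
$$
\mathbb E[v\cdot\mu]\le\epsilon\sqrt{160\,t}.
$$
*If instead $q=d$ and $Z=\sqrt d\,I$ is fixed, the same bound holds for every $\epsilon\in(0,1]$.*

### 4.1 A matrix Hardy inequality

Call a density $\pi$ of $(Z,\mu)$ *regular* if it is continuously differentiable, both $\pi$ and $\nabla\pi$ decay faster than every polynomial, and $\nabla\log\pi$ is square integrable under $\pi$. Since $\nabla\pi=0$ wherever $\pi=0$, integration by parts gives $\mathbb E_\pi[-\psi\nabla\log\pi]=\mathbb E_\pi\nabla\psi$ whenever $\psi$ is smooth and both $\psi$ and $\nabla\psi$ have polynomial growth.

**Lemma 8.** *Let $\sigma>0$, let $U\in\mathbb R^{d\times2}$ be fixed, and put $M=U(U^\top ZZ^\top U+\sigma I)^{-1}U^\top$. If $\pi$ is regular and $\Gamma=-\nabla_Z\log\pi\in\mathbb R^{d\times q}$, then*
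$$
\mathbb E_\pi M\preceq\frac{\mathbb E_\pi[\Gamma\Gamma^\top]}{(q-3)^2}.
$$

The proof is the classical one for Hardy's inequality, applied to the vector field of the matrix shrinkage estimator of Efron and Morris (1972).

*Proof.* Let $A=MZ$. Then $AA^\top\preceq M$ and $\operatorname{Tr}(Z^\top MZ)\le2$. The derivative of $A$ in a direction $\dot Z$ is
$$
M\dot Z-M\dot ZZ^\top MZ-MZ\dot Z^\top MZ .
$$
Take $\dot Z=e_ie_j^\top$, keep the $j$-th column, and sum over $j$. The result is $\big((q-\operatorname{Tr}(Z^\top MZ))M-AA^\top\big)e_i$. Integration by parts therefore shows that $\mathbb E_\pi[\Gamma A^\top]$ is symmetric and that
$$
\mathbb E_\pi[\Gamma A^\top]=\mathbb E_\pi\big[(q-\operatorname{Tr}(Z^\top MZ))M-AA^\top\big]\succeq(q-3)\,\mathbb E_\pi M .
$$
With $\kappa=q-3$, we conclude that
$$
0\preceq\mathbb E_\pi\big[(\Gamma-\kappa A)(\Gamma-\kappa A)^\top\big]\preceq\mathbb E_\pi[\Gamma\Gamma^\top]-\kappa^2\,\mathbb E_\pi M.\qquad∎
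$$

### 4.2 A log-determinant potential for the posterior

Lemma 8 bounds the information in the next observation by the information already collected. Each observation adds a matrix of rank two, so the log-determinant of the total grows slowly.

*Proof of Lemma 7.* Let $\nu=(q-2)/2\ge2$. The projection $\omega$ of $\xi_t$ onto a fixed plane has density $\chi(\omega)=\frac{\nu+1}{\pi}(1-\|\omega\|^2)_+^\nu$. For $\sigma\ge0$, consider the observations
$$
o_t=\epsilon U_t^\top\mu+\Sigma_t^{1/2}\omega_t,\qquad\Sigma_t=U_t^\top ZZ^\top U_t+\sigma I,
$$
where the $\omega_t$ are independent with density $\chi$. The case $\sigma=0$ has the law of our experiment. The likelihood of round $t$ is
$$
L_t=(\det\Sigma_t)^{-1/2}\,\chi\big(\Sigma_t^{-1/2}(o_t-\epsilon U_t^\top\mu)\big).
$$

*Step 1: reduction to $\sigma>0$.* When $\sigma=0$, induction shows that $(Z,\mu,o_{<t})$ has a joint density, and hence that $\Sigma_t$ is almost surely invertible. For every $\sigma\ge0$, the joint density is thus the prior times $\prod_{s\le t}L_s$. These densities converge almost everywhere as $\sigma\to0$, and so in total variation by Scheffé's lemma. Since $|v\cdot\mu|\le\|\mu\|$ and the law of $\mu$ is fixed, $\mathbb E[v\cdot\mu]$ converges too. We may therefore assume $\sigma>0$.

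*Step 2: one observation.* Put $\theta=2\nu/(1-\|\omega_t\|^2)$ and $M_t=U_t\Sigma_t^{-1}U_t^\top$. Differentiating with the observations held fixed gives
$$
\nabla_Z\log L_t=U_t\Sigma_t^{-1/2}(\theta\omega_t\omega_t^\top-I)\Sigma_t^{-1/2}U_t^\top Z,\qquad\nabla_\mu\log L_t=\epsilon\theta\,U_t\Sigma_t^{-1/2}\omega_t .
$$
The variable $s=\|\omega_t\|^2$ has density $(\nu+1)(1-s)^\nu$ on $[0,1]$. Beta integrals give
$$
\mathbb E[\theta s]=2,\qquad\mathbb E[\theta^2s^2]=\frac{8\nu}{\nu-1}\le16,\qquad\mathbb E[\theta^2s]=\frac{4\nu(\nu+1)}{\nu-1}\le6q .
$$
By rotational symmetry,
$$
\mathbb E[\theta\omega_t\omega_t^\top]=I,\qquad\mathbb E[(\theta\omega_t\omega_t^\top-I)^2]\preceq7I,\qquad\mathbb E[\theta^2\omega_t\omega_t^\top]\preceq3qI.
$$
Given $(Z,\mu,o_{<t})$, both gradients therefore have mean zero. As $U_t^\top ZZ^\top U_t\preceq\Sigma_t$, their conditional second moments satisfy
$$
\mathbb E\big[\nabla_Z\log L_t\,(\nabla_Z\log L_t)^\top\big]\preceq7M_t,\qquad\mathbb E\big[\nabla_\mu\log L_t\,(\nabla_\mu\log L_t)^\top\big]\preceq3q\epsilon^2M_t.\tag{9}
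$$

*Step 3: the potential.* Let $\pi_t$ be the posterior density given $o_{\le t}$, and define
$$
\Gamma_t=-\big[\nabla_Z\log\pi_t,\ \sqrt q\,\nabla_\mu\log\pi_t\big]\in\mathbb R^{d\times(q+1)},\qquad F_t=\mathbb E[\Gamma_t\Gamma_t^\top\mid o_{\le t}].
$$
Then $F_0=2qI$ and $\Gamma_t=\Gamma_{t-1}-[\nabla_Z\log L_t,\sqrt q\,\nabla_\mu\log L_t]$. By (9) and $M_t\preceq I/\sigma$, the trace of $F_t$ is integrable. Each likelihood is bounded and continuously differentiable, with a gradient of polynomial growth. Hence $\pi_t$ is almost surely regular.

We relate $F_t$ to the posterior mean $\hat\mu_t=\mathbb E[\mu\mid o_{\le t}]$ as in the proof of the van Trees inequality (Gill and Levit, 1995). Let $P=[Z,\sqrt q(\mu-\hat\mu_t)]$ and $K=\mathbb E[PP^\top\mid o_{\le t}]\succ0$. Integration by parts gives $\mathbb E[\Gamma_tP^\top\mid o_{\le t}]=2qI$. Taking a Schur complement, $F_t\succeq4q^2K^{-1}$, and so
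$$
\log\det\frac{F_t}{2q}\ge-\log\det\frac K{2q}\ge d-\frac{\operatorname{Tr}K}{2q}.
$$
In particular, $F_t$ is invertible and $\log\det F_t$ is integrable. Since $\mathbb E\operatorname{Tr}K=2qd-q\,\mathbb E\|\hat\mu_t\|^2$,
$$
\mathbb E\|\hat\mu_t\|^2\le2\,\mathbb E\log\det\frac{F_t}{2q}.\tag{10}
$$

*Step 4: growth of the potential.* Let $\bar M_t=\mathbb E[M_t\mid o_{<t}]$. The increment of $\Gamma_t$ has conditional mean zero, so (9) and $\epsilon\ge1/q$ give
$$
\mathbb E[F_t\mid o_{<t}]\preceq F_{t-1}+(7+3q^2\epsilon^2)\bar M_t\preceq F_{t-1}+10q^2\epsilon^2\bar M_t .
$$
The matrix $\bar M_t$ has rank at most two, because $U_t$ is determined by $o_{<t}$. Lemma 8, applied to $\pi_{t-1}$, gives $\bar M_t\preceq F_{t-1}/(q-3)^2$. Hence
$$
\operatorname{Tr}(F_{t-1}^{-1}\bar M_t)\le\frac2{(q-3)^2}\le\frac8{q^2}.
$$
By concavity of $\log\det$,
$$
\mathbb E[\log\det F_t\mid o_{<t}]\le\log\det F_{t-1}+80\epsilon^2 .
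$$
Together with (10), this yields $\mathbb E\|\hat\mu_t\|^2\le160t\epsilon^2$. The first claim follows because $\mathbb E[v\cdot\mu]=\mathbb E[v\cdot\hat\mu_t]$.

*Step 5: fixed $Z$.* If $q=d$ and $Z=\sqrt d\,I$, then $\operatorname{Tr}M_t\le2/d$. The posterior is now a density in $\mu$ alone, and (9) gives $\mathbb E\|\nabla_\mu\log\pi_t\|^2\le d+6t\epsilon^2$. Integrating by parts,
$$
0\le\mathbb E\|\nabla_\mu\log\pi_t+\mu-\hat\mu_t\|^2\le(d+6t\epsilon^2)-2d+\big(d-\mathbb E\|\hat\mu_t\|^2\big).
$$
Thus $\mathbb E\|\hat\mu_t\|^2\le6t\epsilon^2$, which proves the second claim. ∎

### 4.3 From information to regret

*Proof of Theorem 6.* Suppose first that $r\ge7$. It suffices to prove the two lower bounds $c\min\{T,\sqrt{dT},rd\}$ and $c\min\{T,\sqrt{rT}\}$.

For the first bound, let $q=r-1$ and $\epsilon\in[1/q,1]$. Use the losses (8) for $T_0=\min\{T,\lceil d/(640\epsilon^2)\rceil\}$ rounds, and zero losses afterwards. Given $(Z,\mu)$, the expected regret against $-\mu/\|\mu\|$ is
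$$
\frac{\epsilon}{8\sqrt d}\sum_{t\le T_0}\Big(\|\mu\|+\mathbb E\big[\tfrac12(p_t+p_t')\cdot\mu\,\big|\,Z,\mu\big]\Big).\tag{11}
$$
We have $\mathbb E\|\mu\|\ge\mathbb E\|\mu\|_1/\sqrt d=\sqrt{2d/\pi}$. Round $t$ uses at most $d/(640\epsilon^2)$ earlier observations. By Lemma 7, the second term of each summand has mean at least $-\sqrt d/2$.

The losses are $1$-Lipschitz on the event $\mathcal E=\{\|[Z,\mu]\|\le4\sqrt d\}$. A $d\times r$ standard Gaussian matrix has norm above $\sqrt d+\sqrt r+s$ with probability at most $e^{-s^2/2}$ (Davidson and Szarek, 2001). So $\mathcal E$ fails with probability at most $e^{-2d}$. Each summand in (11) is at most $2\|\mu\|$, so by Cauchy–Schwarz the complement of $\mathcal E$ contributes at most $2\sqrt d\,e^{-d}$ to its mean.

The expected regret restricted to $\mathcal E$ is therefore at least
$$
\frac{\epsilon T_0}8\Big(\sqrt{2/\pi}-\frac12-2e^{-d}\Big)\ge\frac{\epsilon T_0}{32}\ge\frac1{32}\min\Big\{\epsilon T,\frac d{640\epsilon}\Big\}.\tag{12}
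$$
This holds for every seed, and thus on average over the seed. Hence some fixed sequence of $1$-Lipschitz losses has $R_T$ at least as large as (12). Let $\epsilon$ be the point of $[1/q,1]$ nearest to $\sqrt{d/(640T)}$. Then (12) is at least $c\min\{T,\sqrt{dT},rd\}$.

For the second bound, run the same construction in the first $r$ coordinates, with $d$ and $q$ both replaced by $r$ and with $Z=\sqrt r\,I$. The losses are $1$-Lipschitz when $\|\mu\|\le4\sqrt r$, which fails with probability at most $e^{-2r}$. By the second part of Lemma 7, (12) now holds with $r$ in place of $d$ for every $\epsilon\in(0,1]$. The choice $\epsilon=\min\{1,\sqrt{r/(640T)}\}$ gives $c\min\{T,\sqrt{rT}\}$. This is the rate of Duchi et al. (2015) for a known subspace.

Finally, let $r\le6$. It suffices to prove the lower bounds $c\sqrt T$ and $c\min\{T,d\}$ with losses of rank one. The first follows from Khintchine's inequality, using $f_t(x)=\pm x\cdot e_1$ with independent uniform signs.

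For the second, let $f_t(x)=v\cdot x$ for $t\le1+d/8$ and $f_t=0$ afterwards, where $v$ is uniform on the unit sphere. Before such a round $t$, we may assume that the learner has seen the coordinates of $v$ along $2(t-1)$ adaptively chosen orthonormal vectors. By induction, the unseen part of $v$ is conditionally uniform on a sphere in their orthogonal complement, and each observed coordinate has second moment $1/d$. The posterior mean of $v$ thus has expected squared norm $2(t-1)/d\le1/4$. Each of these rounds contributes at least $1/2$ to the expected regret against $-v$. ∎

### 4.4 The threshold for AdaGrad's bound

Theorem 6 also shows that (7) is tight up to its logarithmic factor. Fix $S\ge\sqrt d$ and $T\ge S^2$. Linear losses of rank $r$ that vanish after round $T_0$ have $\operatorname{Tr}G^{1/2}\le\sqrt{rT_0}$.

If $S\le d^2$, take $r=\lfloor(S^2/d)^{1/3}\rfloor$ and $T_0=r^2d$. If $S>d^2$, take $r=d$ and $T_0=\lfloor S^2/d\rfloor$. In either case, Theorem 6 supplies for every learner a sequence with
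$$
\operatorname{Tr}G^{1/2}\le S\qquad\text{and}\qquad R_T\ge c\big(S+(dS)^{2/3}\big).
$$

## 5 Brief Discussion

On a bounded domain, not knowing the relevant subspace costs an additive regret of about $rd$, and the rank begins to help only after about $r^2d$ rounds. This is $r$ times the number of parameters of the subspace when $r\le d/2$.

We have not determined whether the logarithm in (1) is necessary. Our adaptive bound also involves the expected matrix $G$. A high-probability version with the realized gradients would need to control the estimates $B_t$ uniformly over $\mathcal H$. Finally, it would be interesting to find how the additive cost decreases when more than two queries are allowed per round.

## References

- A. Agarwal, O. Dekel, L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. COLT, 2010.
- K. Balasubramanian, S. Ghadimi. Zeroth-order nonconvex stochastic optimization: handling constraints, high-dimensionality and saddle-points. arXiv:1809.06474, 2018.
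- M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936, 2026.
- Z. Borsos, A. Krause, K. Levy. Online variance reduction for stochastic optimization. COLT, 2018.
- S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.
- K. Choromanski, A. Pacchiano, J. Parker-Holder, Y. Tang. From complexity to simplicity: adaptive ES-active subspaces for blackbox optimization. arXiv:1903.04268, 2019.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR, 2011.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory, 2015.
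- B. Efron, C. Morris. Empirical Bayes on vector observations: an extension of Stein's method. Biometrika, 1972.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.
- D. Golovin et al. Gradientless descent: high-dimensional zeroth-order optimization. ICLR, 2020.
- V. Gupta, T. Koren, Y. Singer. A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569, 2017.
- W. Kotłowski, G. Neu. Bandit principal component analysis. COLT, 2019.
- D. Kukliansky, O. Shamir. Attribute efficient linear regression with distribution-dependent sampling. ICML, 2015.
- N. Maheswaranathan et al. Guided evolutionary strategies: augmenting random search with surrogate gradients. ICML, 2019.
- S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.
- O. Shamir. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. JMLR, 2017.
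- A. Sholokhov, A. Rogozin. Parameter-free zeroth-order optimization with ellipsoidal sampling. arXiv:2609.38561, 2026.
- J. Steinhardt, P. Liang. Adaptivity and optimism: an improved exponentiated gradient algorithm. ICML, 2014.
- K. Tsuda, G. Rätsch, M. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR, 2005.
- S. Wang, A. Barik, V. Tan. Bandit convex optimization with gradient prediction adaptivity. arXiv:2605.22191, 2026.
- Y. Wang, S. Du, S. Balakrishnan, A. Singh. Stochastic zeroth-order optimization in high dimensions. AISTATS, 2018.
- H. Yu, Y.-H. Yan, P. Zhao. Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761, 2026.
- P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. COLT, 2023.

## A Tools for two-point estimation

**Moments on the sphere (proof of Lemma 2).** The vector $(z,\zeta)$ has identity covariance, so $\mathbb E[yz]=h$ and $\mathbb Ey^2=\|h\|^2$. Its fourth moments are those of a standard Gaussian multiplied by $a=n/(n+2)\in[\frac12,1]$. Each coordinate has sixth moment $15an/(n+4)\le15a$. Hence
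$$
\mathbb E[y^2(zz^\top+\zeta^2I)]=2a(hh^\top+\|h\|^2I),
$$
which gives (a). Part (b) follows from $y^2-y^4/16\le\phi\le y^2$ and $\mathbb Ey^4\le3\|h\|^4\le3\|h\|^2$.

For (c), assume $h\ne0$ and rotate so that $h=\|h\|e_1$. The off-diagonal entries of $\mathbb E[\phi(zz^\top-\zeta^2I)]$ vanish by sign symmetry. For $i\ge2$, the $i$-th diagonal entry vanishes on exchanging $z_i$ and $\zeta$. The first diagonal entry is at most $\mathbb E[y^2z_1^2]\le3\|h\|^2$, and at least
$$
\mathbb E[y^2(z_1^2-\zeta^2)]-\tfrac1{16}\mathbb E[y^4z_1^2]\ge\big(2-\tfrac{15}{16}\big)a\|h\|^2\ge\tfrac12\|h\|^2.\qquad∎
$$

**Finite differences (proof of Lemma 3).** Put $u=H_t^{1/2}z_t$, so that $\|u\|\le\sqrt n$. The bounds on $|y_t|$ and $|\bar y_t|$ follow from the Lipschitz condition. Both queries are within $2\delta=\rho/T$ of $x_t\in(1-1/T)\mathcal X$, so they lie in $\mathcal X$.

By convexity, almost surely
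$$
0\le y_t-\bar y_t\le\big(\nabla f_t(p_t')-\nabla f_t(p_t)\big)\cdot u .
$$
Condition on the past and on $z_t$. Then $p_t$ and $p_t'$ are uniform on two balls of radius $\delta$ whose intersection contains a ball of radius $\delta-\delta'\|u\|/2$. Their laws are therefore within $d\delta'\|u\|/(2\delta)$ in total variation. Since $|\nabla f_t\cdot u|\le\|u\|$, the right side has expectation at most
$$
\frac{d\delta'\|u\|^2}{\delta}\le\frac{n^2\delta'}{\delta}=\frac1{n^3T}.\qquad∎
$$

**Adaptive gradient descent.** For $\tilde x\in(1-1/T)\mathcal X$, nonexpansiveness of the projection gives
$$
\hat g_t\cdot(x_t-\tilde x)\le\frac{\|x_t-\tilde x\|^2-\|x_{t+1}-\tilde x\|^2}{2\eta_t}+\frac{\eta_t}2\|\hat g_t\|^2 .
$$
The step sizes are nonincreasing and the domain has diameter at most $2$, so the first terms sum to at most $2/\eta_T$. With $\eta_0=1$, the second term is at most $1/\eta_t-1/\eta_{t-1}$. The total is at most $3/\eta_T$. ∎
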